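# The sine law at fixed energy for restricted trace ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlations at short distance of the generalized fixed and bounded trace ensembles are shown to be universal. For every confining polynomial potential, every $\beta>0$ and every energy at which the limiting density is positive, the rescaled correlation functions converge weakly to those of the Sine$_\beta$ process. No average over the energy is taken. This follows from a general theorem: an arbitrary weight on the first $K$ traces, however singular, preserves the sine law at any point around which a local law holds over much more than $K$ level spacings. For the Gaussian ensemble conditioned on typical values of its first $K$ traces we find the exact threshold. The sine law at a fixed bulk energy holds if and only if $K=o(n)$. For $K$ of order $n$ the microscopic limits are not even translation invariant.

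## 1 Introduction

Restricted trace ensembles (RTEs) are the microcanonical measures of random matrix theory. In their original form [1] a Hermitian $n\times n$ matrix is drawn uniformly from a sphere or a ball. Akemann, Cicuta, Molinari and Vernizzi [2, 3] generalized them to polynomial potentials $V$. The eigenvalues $x_1<\dots<x_n$ then have the distribution

$$\frac1{\mathcal Z_\phi}\,\Delta(x)^\beta\,\phi\Big(A^2-\frac1n\sum_iV(x_i)\Big)dx,\qquad \Delta(x)=\prod_{i<j}(x_j-x_i),\tag{1.1}$$

where $\phi$ is the $\delta$-function or the step function $\theta$. Hermitian matrices correspond to $\beta=2$, and we allow any $\beta>0$. These authors found that the spectral density agrees with that of a canonical ensemble, whereas the smoothed two-point function acquires a term depending on $V$. They left open whether correlations on the scale of the level spacing are universal.

Akemann and Vernizzi [4] derived the sine law at the origin for monomials and conjectured it for more general potentials. Götze and Gordin [5] proved it for the quadratic potential at $\beta=2$. Both arguments rest on the homogeneity of $V$. For canonical ensembles the sine law at fixed energy is known for all $\beta$ [6], and the limit is characterized by its loop equations [7, 8]. Certain smooth two-body weights can also be treated [9]. These methods require control on the smoothness of the weight, which a sharp constraint does not provide.

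In this paper we answer the question of [3], and we ask how many traces may be constrained before the answer changes. Write

$$P(z)=\prod_i(z-x_i)=z^n+c_1z^{n-1}+\dots+c_n ,$$

so that $dc=\Delta(x)dx$. The first $K$ traces and $c_1,\dots,c_K$ determine each other, with constant Jacobian. For $1\le K<n$, an *ensemble of degree $K$* is a probability measure of the form

$$\Delta(x)^{\beta-1}\,\Phi(dc_1\dots dc_K)\,dc_{K+1}\cdots dc_n\tag{1.2}$$

on the polynomials with $n$ distinct real zeros. Here $\Phi$ is any $\sigma$-finite measure, and it may depend on $n$. This class contains (1.1), all polynomial canonical and multi-trace models, and the ensembles in which $K$ traces are fixed exactly.

Given an energy $E_n$ and a scale $\rho_n>0$, put $\lambda_i=\rho_n(x_i-E_n)$. We say that the *sine law holds* if $\sum_i\delta_{\lambda_i}$ converges in distribution to the Sine$_\beta$ process of density one. We say that the *correlation functions converge* if, for all $k$ and all continuous $O$ of compact support, the average

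$$\Big\langle\sum_{i_1,\dots,i_k\ \rm distinct}O(\lambda_{i_1},\dots,\lambda_{i_k})\Big\rangle$$

tends to its Sine$_\beta$ value. For $\beta=2$ this value is $\int O\,\det\big[\frac{\sin\pi(\lambda_a-\lambda_b)}{\pi(\lambda_a-\lambda_b)}\big]d\lambda$. This is universality at fixed energy in the sense of [10].

Our only hypothesis concerns the resolvent at a distance of $\ell\gg1$ level spacings from the real axis. Let $\mathcal I$ be the family of intervals $\pm[(k-1)^2\ell,\,k^2\ell]$ with $1\le k\le2\sqrt K$. For a real number $h$ define

$$s(z)=\sum_i\frac1{\lambda_i-z}-h,\qquad \varepsilon_n=\max_{I\in\mathcal I}\frac1{|I|}\int_I|s(t+i\ell)-i\pi|\,dt.\tag{1.3}$$

In particular $\varepsilon_n\le\sup_{|t|\le4K\ell}|s(t+i\ell)-i\pi|$.

**Theorem 1.** *Consider any sequence of ensembles of degree $K=K_n$. Suppose that $\varepsilon_n\to0$ in probability for some deterministic $h=h_n$ and $\ell=\ell_n\to\infty$. Then the sine law holds. It also holds, in probability, for the conditional law given the first $K$ traces. If in addition $\ell\ge n^c$ for some $c>0$ and $\mathbb P(\varepsilon_n>\delta)=O(n^{-p})$ for all $\delta,p>0$, then the correlation functions converge.*

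For bounded $K$ the hypothesis follows from convergence of the spectral density.

**Theorem 2.** *(i) Let $K$ be bounded, and let $\frac1n\sum_i\delta_{x_i}$ converge in probability to a deterministic probability measure. Suppose that near $E$ this measure has a density $\rho$ which is continuous and positive at $E$. Then the sine law holds at $E$, with $\rho_n=n\rho(E)$.*

*(ii) Let $V$ be any non-constant polynomial of even degree with positive leading coefficient, and let $A^2>\min V$. Then the two RTEs (1.1) have the same continuous limiting density $\rho$. At every $E$ with $\rho(E)>0$ the sine law holds and the correlation functions converge.*

Non-convex, multi-cut and critical potentials are included. The last result shows that the range of $K$ covered by Theorem 1 is optimal.

**Theorem 3.** *Take the Gaussian weight $\Delta(x)^\beta\exp(-\beta n\sum_i x_i^2/4)$, with semicircle density $\rho$. Fix $E\in(-2,2)$ and $\rho_n=n\rho(E)$. Let $\mathbb Q_n$ be the conditional law of $\sum_i\delta_{\lambda_i}$ given the first $K_n$ traces.*

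*(i) If $K_n=o(n)$, then $\mathbb Q_n$ converges to Sine$_\beta$ in probability.*

*(ii) If $K_n\ge\epsilon n$ for some $\epsilon>0$, then every limit in distribution of $\mathbb Q_n$ is almost surely not translation invariant.*

The proof starts from a random perturbation of rank one, which makes all trace constraints linear. The underlying change of variables is that of Dixon and Anderson, see [11]. Najnudel and Virág [12] showed that such a perturbation preserves Sine$_\beta$. We argue in the opposite direction and derive from it a system of equations that identifies the limit. This strategy is in the spirit of [7, 8], but our equations involve only bounded quantities, and they lead directly to the diffusion of Killip and Stoiciu [13].

## 2 Linearization of the trace constraints

Sections 2–4 contain the proof of Theorem 1. Here we derive an identity at finite $n$ in which $\Phi$ no longer appears.

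An affine change of the $x_i$ acts triangularly on the $c_k$ and preserves the form (1.2). We may therefore assume $\lambda_i=x_i$. Changing $h$ by $1/n$ if necessary, we also assume $h\ne0$. Put $\alpha=\beta/2$.

We write $U=O_*(W)$ if every moment of $|U|/W$ is bounded uniformly in $n$ and in the displayed parameters. When such a bound is stated on an event, $U$ is multiplied by its indicator. Bounds $O(\ell^{-p})$ are meant for every $p$. A Herglotz function is a holomorphic function on the upper half-plane with non-negative imaginary part, extended to the lower half-plane by reflection.

Let $\eta_1,\dots,\eta_n$ be independent of each other and of $x$, with density proportional to $\eta^{\alpha-1}e^{-\alpha\eta}$. They have mean one. Define

$$R(z)=-h+\sum_i\frac{\eta_i}{x_i-z}=-h\frac{Y(z)}{P(z)},\qquad N(z)=R(z)-s(z)=\sum_i\frac{\eta_i-1}{x_i-z}.\tag{2.1}$$

The monic polynomial $Y$ has $n$ real zeros $y_j$, which interlace the $x_i$, and

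$$-\frac1{R(z)}=\frac1h+\sum_j\frac{w_j}{y_j-z},\qquad w_j>0.\tag{2.2}$$

Every choice of distinct $y_j$ and positive $w_j$ occurs, because $R\mapsto-1/R$ preserves Herglotz functions. We shall also use

$$\frac{R'}{R}=\sum_i\frac1{x_i-z}-\sum_j\frac1{y_j-z},\qquad\Big|\frac{R'}R\Big|\le\frac1{|{\rm Im}\,z|}.\tag{2.3}$$

At fixed $P$ the map $\eta\mapsto Y$ is affine, with $\eta_i=|hY(x_i)/P'(x_i)|$. Let $dY$ be Lebesgue measure on the coefficients of $Y$. Up to constants, $d\eta=dY/\Delta(x)$ and $\prod_i\eta_i=\prod_j|P(y_j)|/\Delta(x)^2$. Moreover $\sum\eta_i=h(\sum x_i-\sum y_j)$. The Vandermonde determinants cancel, and the joint law of $(P,Y)$ is proportional to

$$\prod_j|P(y_j)|^{\alpha-1}\,e^{-\alpha h(\sum x_i-\sum y_j)}\;\Phi(dc_1\dots dc_K)\,dc_{K+1}\cdots dc_n\,dY .$$

Let $\mathcal F$ be the $\sigma$-field generated by $Y$ and $c_1,\dots,c_K$. At fixed $Y$ the map $P\mapsto w$ is affine, and $|P(y_j)|$ is proportional to $w_j$. Expanding (2.2) at infinity shows that fixing $c_1,\dots,c_K$ is the same as fixing the first $K$ moments of $w$. Given $\mathcal F$, the law of $w$ is therefore proportional to

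$$\prod_jw_j^{\alpha-1}\quad\text{on the polytope}\quad\Big\{w_j>0,\ \ \sum_jw_jy_j^k\ \text{fixed for }0\le k<K\Big\}.\tag{2.4}$$

We now integrate by parts on this polytope. To keep the computation near the origin we introduce the $\mathcal F$-measurable quantities

$$\tau_j=\min\big(1,\,|y_j|^{-1/8},\,\ell^{7/8}|y_j|^{-1}\big),\qquad\Lambda_r=1+\sup_{r\le t\le\ell}\sum_j\frac t{y_j^2+t^2},\qquad\Lambda=\Lambda_1 .$$

By (2.3), replacing $y$ by $x$ changes $\Lambda_r$ by at most one.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the space of vectors $(\tau_jw_jp(y_j))_j$ with $\deg p<K$. Put $\Pi'=1-\Pi$, $d_j=\Pi_{jj}$ and $b_j=\tau_j(\alpha+1-2d_j)$. We define a real polynomial $q$ of degree less than $K$, and numbers $\xi_j$ and $\vartheta_j$, by

$$(\Pi b)_j=\alpha\tau_j\xi_j,\qquad\xi_j=w_jq(y_j),\qquad\vartheta_j=\alpha(\xi_j-1)+d_j.\tag{2.5}$$

Write $\nabla_j=w_j\,\partial/\partial w_j$. For an $\mathcal F$-measurable vector $u$, the vector field

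$$\partial_u=\sum_j\tau_j(\Pi'u)_j\nabla_j$$

is tangent to (2.4) and to all parallel polytopes. It is bounded in the coordinates $\log w_j$, so its flow is complete and no boundary terms arise. The derivative of the projection is

$$\nabla_j\Pi=\Pi'e_je_j^T\Pi+\Pi e_je_j^T\Pi' .$$

Hence the divergence of $\partial_u$ with respect to the measure (2.4) is

$$\sum_j\tau_j\big[\alpha(\Pi'u)_j-(1-d_j)(\Pi u)_j-d_j(\Pi'u)_j\big]=-\sum_j\tau_ju_j\vartheta_j .$$

For smooth $G$ such that $G$ and $\nabla G$ are bounded on the polytope we obtain

$$\langle\partial_uG\rangle_{\mathcal F}=\langle X(u)\,G\rangle_{\mathcal F},\qquad X(u)=\sum_j\tau_ju_j\vartheta_j.\tag{2.6}$$

This identity also controls the size of $X(u)$. With $T={\rm diag}(\tau_j(\Pi'u)_j)$ we have

$$\partial_uX(u)=\Pi'u\cdot T\Pi b+\Pi u\cdot T\Pi'b+2\sum_j\tau_j(u-2\Pi u)_j(\Pi'T\Pi)_{jj}.$$

The last sum is at most $2|u|^2$ in modulus, by Cauchy–Schwarz for the Hilbert–Schmidt norm. Therefore $|\partial_uX(u)|\le C|u|^2Z$, where $Z=1+\max_j\tau_j^2|\xi_j|$.

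Let $\|\cdot\|_p$ denote the conditional $L^p$ norm given $\mathcal F$. The norms below are finite, since $|\Pi b|\le C\sqrt n$. The choice $G=X(u)^{2p-1}$ in (2.6) and Hölder's inequality give

$$\|X(u)\|_{2p}\le C_p|u|\,\|Z\|_{2p}^{1/2}.$$

We apply this to $u=e_j$. For $p\ge8$ we have $\sum_j\tau_j^{2p}\le2\Lambda$, and so $\|Z\|_{2p}^{2p}\le C_p\Lambda\|Z\|_{2p}^p$. Consequently, for every $p$,

$$\|X(u)\|_p\le C_p\Lambda^{1/8}|u|,\qquad\|\tau_j\xi_j\|_p\le C_p\Lambda^{1/8}.\tag{2.7}$$

Eqs. (2.6) and (2.7) extend to complex $u$ by linearity. We choose

$$u_j(z)=\frac{\kappa_j(z)}{\tau_j},\qquad\kappa_j(z)=\frac1{y_j-z}-\frac{y_j}{y_j^2+\ell^2},\qquad\Theta(z)=X(u(z)).$$

For $|z|\le\ell$ one has $|\kappa_j|\le2\min(1,\ell/|y_j|)/|y_j-z|$, and thus $|u_j|\le2\min(1+|y_j|,\ell)^{1/8}/|y_j-z|$. Let $1\le r\le\ell$ and $|z|\le r$. Then $|y-z|\ge c\,|y-ir|\,|{\rm Im}\,z|/r$ for real $y$, and a sum over the dyadic scales between $r$ and $\ell$ gives

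$$|u(z)|^2+\sum_i\frac1{|x_i-z|^2}\le\frac{C\Lambda_r\,r^{5/4}}{|{\rm Im}\,z|^2},\qquad|\Theta(z)|+|N(z)|=O_*\Big(\frac{\Lambda^{1/8}\Lambda_r^{1/2}r^{5/8}}{|{\rm Im}\,z|}\Big).\tag{2.8}$$

For $N$ we have used that, given $x$, it is a sum of independent centred variables.

Finally let $r_0=c_0\ell$, with the constant $c_0\le\frac12$ of Lemma 2 below, and put

$$D(z)=\sum_{|y_j|\le r_0}d_j\kappa_j(z).$$

By (2.2), $\sum_j\xi_j\kappa_j$ differs from $-q/R$ by a real polynomial. We express $\sum_j\kappa_j$ through (2.3) and (2.1). The result is the exact identity

$$\Theta-\alpha N-D=\alpha\Big(\frac{R'}R-R-\frac qR+f\Big).\tag{2.9}$$

Here $f$ collects the polynomial terms and the terms $d_j\kappa_j/\alpha$ with $|y_j|>r_0$. It is holomorphic for $|z|<r_0$ and real on the real axis.

## 3 Decoupling of the constraints at short distance

The constraints now enter only through $\Pi$, $D$, $q$ and $f$. We will show that near the origin $\Pi$ and $D$ are negligible, while $q$ and $f$ become constant. Two auxiliary facts are needed. The first says that the weights $\eta_i$ do not spoil the local law. For $I\in\mathcal I$ let $z_I$ be the point at height $2|I|$ above the midpoint of $I$.

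**Lemma 1.** *Fix real points $x_i$ such that ${\rm Im}\sum_i(x_i-z_I)^{-1}\le C_0$ for all $I\in\mathcal I$. Then $F_I=|I|^{-1}\int_I|N(t+i\ell)|\,dt$ satisfies $\max_IF_I=O_*(\ell^{-1/2})$.*

*Proof.* The mean of $\sum_i|x_i-t-i\ell|^{-2}$ over $t\in I$ is at most $C/\ell$, so $\langle F_I\rangle\le C\ell^{-1/2}$. Let $|I|=(2k-1)\ell$. Then $F_I$ is Lipschitz in $\eta_i$ with constant $C\log(1+k)/|x_i-z_I|$. Burkholder's martingale inequality gives

$$F_I-\langle F_I\rangle=O_*\big(\log(1+k)/\sqrt{k\ell}\,\big).$$

For $p>2$ the $p$-th moments are summable over $k$. $\square$

The second fact bounds a polynomial by its values on an irregular grid. We use the fast decreasing polynomials of Ivanov and Totik [16]. For every $J\geq1$ there is a real polynomial $\chi_J$ of degree at most $J$ with

$$\chi_J(0)=1,\qquad|\chi_J(t)|\le Ce^{-c|t|^{2/3}}\quad(-J\le t\le J),\tag{3.1}$$

where the constants are absolute. By the Bernstein–Walsh inequality these polynomials are uniformly bounded on each compact subset of $\mathbb C$.

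**Lemma 2.** *Let $\nu_j\in[-J,J]$, $1\le|j|\le J$, satisfy*

$$|\nu_j-j|\le3\sqrt{|j|},\qquad|\nu_j|\ge|j|/8,\qquad|\nu_j-\nu_m|\ge|j-m|/8 .$$

*If $\deg p<J$ and $|p(\nu_j)|\le j^2$ for all $j$, then $|p(z)|\le C$ for $|z|\le c_0$. The constants $C$ and $c_0>0$ are absolute.*

*Proof.* For $|z|\le1$ we compare the Lagrange polynomial $L_j(z)=\prod_{m\ne j,0}\frac{z-\nu_m}{\nu_j-\nu_m}$, factor by factor, with

$$\prod_{m\ne j,0}\frac{|m|}{|j-m|}=\frac{J!^2}{(J-j)!\,(J+j)!}\le1 .$$

Let $C_1$ be a large constant. For $|m|\le C_1|j|$ the ratio of corresponding factors is at most $(1+C|m|^{-1/2})(1+C\sqrt{|j|}/|j-m|)$ in modulus. For $|m|>C_1|j|$ its logarithm is $(\nu_j-j-z)/m+O(|j||m|^{-3/2})$, and the first term cancels between $m$ and $-m$. Therefore

$$|L_j(z)|\le\exp\big(C\sqrt{|j|}\log(1+|j|)\big).$$

We interpolate $p\chi_J$, which has degree less than $2J$, at the $2J$ nodes. By (3.1) the resulting sum is bounded for $|z|\le1$. On a fixed smaller disk $|\chi_J|\ge\frac12$. $\square$

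For a small $\delta'>0$, let $\Omega'$ be the event that the mean of $|s-i\pi|+|R-i\pi|$ over every segment $I+i\ell$ is at most $3\delta'$. We first estimate its probability.

If $\varepsilon_n\le1$, then $|s|\le\pi+2$ on half of each segment. The function ${\rm Re}\sqrt{i/s}$ is positive, harmonic and comparable to $|s|^{-1/2}$. Its Poisson representation above the line ${\rm Im}\,z=\ell$ therefore gives $|s(z_I)|\le C$. Lemma 1 applies, and

$$\mathbb P(\Omega'^{\,c})\le\mathbb P(\varepsilon_n>\delta')+O(\ell^{-p}).\tag{3.2}$$

Cut the real axis into cells of length $\ell$, numbered $m=\pm1,\pm2,\dots$ outwards from the origin. The $k$-th interval on either side consists of $2k-1$ cells. On $\Omega'$ the above mean is at most $6\delta'$ on at least $k$ of them. We select $k$ such cells and call them good. This gives $J\ge K$ good cells on each side.

Herglotz functions form a normal family. In coordinates where a good cell is $[0,1]$, the functions $s$ and $R$ thus tend to $i\pi$ as $\delta'\to0$, locally uniformly in the upper half-plane. The measures representing $s$ and $-1/R$ tend vaguely to $dt$ and $dt/\pi^2$. For small $\delta'$ and large $\ell$, the middle half $Q$ of every good cell therefore satisfies

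$$\#\{j:y_j\in Q\}\le\ell,\qquad\sum_{y_j\in Q}w_j\ge\ell/30.\tag{3.3}$$

The two central cells are good. They give

$$\Lambda_\ell\le C,\quad\Lambda\le C\ell,\quad\sum_j\frac{\ell\,w_j}{y_j^2+\ell^2}\le C,\quad|R(z)|^{\pm1}\le\frac{C\ell}{|{\rm Im}\,z|}\quad(|z|\le\ell).\tag{3.4}$$

Any choice of one point in each $Q$ satisfies, in units of $2\ell$, the conditions on the nodes in Lemma 2. The $j$-th node lies in a cell with $|m|\le4|j|$, and in that cell $\tau\ge\ell^{-1/8}/|m|$. We apply the lemma twice.

First let $\deg p<K$ and $\sum_j(\tau_jw_jp(y_j))^2\le1$. By Cauchy–Schwarz and (3.3), each $Q$ contains a point where $|p|\le C|m|\ell^{-3/8}$. Hence $|p|\le C\ell^{-3/8}$ for $|z|\le2r_0$. Since $\sqrt{d_j}$ is the supremum of $\tau_jw_j|p(y_j)|$ over such $p$, we get

$$d_j\le\sqrt{d_j}\le C\ell^{-3/8}\tau_jw_j\qquad(|y_j|\le r_0).\tag{3.5}$$

Next we bound $q$. By (2.7), the sum of $\vartheta_j$ over the middle half of cell $m$ is $O_*(|m|\ell^{3/4})$ on the $\mathcal F$-measurable event that this half contains at most $\ell$ zeros and $\Lambda\le C\ell$. After discarding an event of probability $O(\ell^{-p})$, all these sums are at most $m^2\ell$ in modulus. For a good cell, (2.5) and (3.3) then give

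$$\Big|\sum_{y_j\in Q}w_jq(y_j)\Big|\le Cm^2\sum_{y_j\in Q}w_j .$$

So $|q|\le Cm^2$ at some point of $Q$. Lemma 2 yields $|q(z)|\le C$ for $|z|\le2r_0$.

We can now identify $q$ and $f$ from (2.9). For $|z|\le r_0$, eqs. (2.8), (3.4) and (3.5) give on $\Omega'$

$$|{\rm Im}\,z|\,\big(|\Theta|+|N|+|D|\big)=O_*(\ell^{3/4}).$$

We discard the event, of probability $O(\ell^{-p})$, that the mean of this quantity over one of the circles $|z|=r_0/2$ and $|z|=r_0/4$ exceeds $\ell^{7/8}$. The mean of $|{\rm Im}\,z||f|$ over the larger circle is then at most $C\ell$. Cauchy's formula for $(z^2-r_0^2/4)f(z)$ shows that $f$ is bounded for $|z|\le r_0/3$.

Thus $f(\ell z)$ and $q(\ell z)$ range over normal families. By (2.9) on the smaller circle, any limit as $\delta'\to0$ and $\ell\to\infty$ satisfies $f=i\pi+q/(i\pi)$. Both functions are real on the real axis, so $f=0$ and $q=\pi^2$.

We have shown the following. For every $\delta\in(0,1)$ there are $\delta'>0$ and an event $\Omega\subset\Omega'$, also satisfying (3.2), on which

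$$|q-\pi^2|\le\delta\quad(|z|\le r_0),\qquad|f|\le\delta\quad(|z|\le r_0/4).\tag{3.6}$$

It remains to descend from the scale $\ell$ to the scale one. On $\Omega$ we have $w_j\le\xi_j$ for $|y_j|\le r_0$. By (2.7),

$$S=\sum_{|y_j|\le r_0}\frac{\tau_j|\xi_j|}{1+|y_j|}=O_*(\Lambda^{9/8}\log\ell).$$

Together with (3.5) and $\Lambda\le C\ell$ this gives, on $\Omega$,

$$\sup_{1\le r\le r_0}|D(ir)|\le C\ell^{-3/8}S=O_*(\Lambda^{7/8}).$$

For $1\le r\le r_0/4$, eqs. (2.9) and (3.6) imply

$$|R(ir)|\le C\big(1+|\Theta(ir)|+|N(ir)|+|D(ir)|\big).$$

By (2.8), the sum of $|\Theta(ir)|+|N(ir)|$ over dyadic $r$ is $O_*(\Lambda^{5/8})$. On the other hand $\sum_jr/(y_j^2+r^2)\le|R(ir)|+|N(ir)|+1$, and the left side changes by a bounded factor when $r$ is doubled. For $r\ge r_0/8$ it is bounded by (3.4). Hence $\Lambda=O_*(\Lambda^{7/8})$ on $\Omega$, and we conclude that

$$\Lambda+|R(i)|=O_*(1)\quad\text{on }\Omega.\tag{3.7}$$

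Fix a non-real $\zeta$. We split the sums at $|y_j|=r_0$ and use $|\Pi e_j|=\sqrt{d_j}$. On $\Omega$, eqs. (3.4) and (3.5) give

$$|D(\zeta)|+|\Pi u(\zeta)|\le C_\zeta\,\ell^{-1/4}(1+S),\qquad\Gamma^2:=\sum_j\frac{\tau_j^2w_j^2}{1+y_j^2}\le C+\sum_j\frac{\tau_j^2\xi_j^2}{1+y_j^2}.$$

Under the hypothesis of Theorem 1 it follows that $\Lambda$, $R(i)$ and $\Gamma$ are tight, and that in probability

$$D(\zeta)\to0,\qquad|\Pi u(\zeta)|\to0,\qquad f(\zeta)\to0,\qquad q(\zeta)\to\pi^2.\tag{3.8}$$

## 4 Universality of the microscopic limit

We now derive closed equations for the limit and solve them. The natural variable is

$$B(z)=\frac{R(z)-i\pi}{R(z)+i\pi},\qquad\frac{dB}{dR}=\frac{2\pi iB}{R^2+\pi^2}.$$

It satisfies $|B|\le1$ in the upper half-plane, and $|B^{-1}|\le1$ in the lower one. Fix finitely many distinct non-real points $z_a$, and non-zero integers $k_a$ with the sign of ${\rm Im}\,z_a$. Write $R_a=R(z_a)$, $B_a=B(z_a)$ and $\partial_a=\partial/\partial R_a$. For one index $b$ put $\zeta=z_b$ and

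$$H=\prod_aB_a^{k_a},\qquad G=R_b\,\partial_bH=\tfrac12k_b\,(B_b^{-1}-B_b)\,H .$$

Then $G$ is a polynomial in the bounded variables $B_a^{\pm1}$. In particular $|\partial_aG|\le C/(1+|R_a|)^2$, and the same bound holds with $-1/R_a$ as the variable.

For the Gamma law one has $\langle\eta_i\,\partial G/\partial\eta_i\rangle=\alpha\langle(\eta_i-1)G\rangle$ at fixed $x$. We divide by $x_i-\zeta$ and sum over $i$. This gives, conditionally on $x$,

$$\alpha\langle N(\zeta)G\rangle=\sum_a\Big\langle\frac{R_a-R_b}{z_a-z_b}\,\partial_aG\Big\rangle.\tag{4.1}$$

For $a=b$ the quotient stands for $R'(\zeta)$. Each term on the right is bounded, because the quotient is at most $C|{\rm Im}\,R_a|$ in modulus.

The corresponding identity for the $w_j$ is (2.6) with $u=u(\zeta)$. We apply it with a cutoff. Let $A_n\to\infty$ slowly, and let $\varpi$ be a smooth function of compact support with $\varpi=1$ on $[0,1]$. We multiply $G$ by

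$$\mathbf 1_n=1(\Lambda\le A_n)\,\varpi(\Gamma/A_n),$$

which equals one with probability tending to one. For slowly growing $A_n$, eq. (3.7) shows that $\Lambda\,1(\Lambda\le A_n+1)$ is bounded in $L^2$. There are three error terms.

1. The derivative of the cutoff contributes at most $C|u|\,1(\Lambda\le A_n)$, since $|\nabla\log\Gamma|\le1$. This is bounded in $L^2$ by (2.8), and the contribution vanishes with probability tending to one.

2. The part of $\partial_uG$ containing $\Pi u$ is at most $C|\Pi u|\Gamma$. On the support of the cutoff $\Gamma\le CA_n$. By (3.8) its mean tends to zero if $A_n$ grows slowly enough.

3. The term $y_j/(y_j^2+\ell^2)$ in $\kappa_j$ produces difference quotients of $-1/R$ between $z_a$ and $\pm i\ell$. Its contribution is bounded, and it is $O(1/\ell)$ on $\Omega$.

The main term is computed as in (4.1), with $-1/R$ in place of $R$. We obtain

$$\langle\mathbf 1_n\Theta(\zeta)G\rangle=\sum_a\Big\langle\mathbf 1_n\frac{R_a}{R_b}\,\frac{R_a-R_b}{z_a-z_b}\,\partial_aG\Big\rangle+o(1).\tag{4.2}$$

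Next we average (4.1) over the event that the analogue of $\Lambda$ for $x$ is at most $A_n$, and subtract the result from (4.2). All integrands are bounded in $L^2$, by (2.8). They may therefore be modified by terms that tend to zero in probability. The terms $a=b$ cancel. With (2.9) and (3.8) we arrive at

$$\alpha\big\langle(R'-R^2-\pi^2)(z_b)\,\partial_bH\big\rangle=\sum_{a\ne b}\Big\langle\frac{(R_a-R_b)^2}{z_a-z_b}\,\partial_a\partial_bH\Big\rangle+o(1).\tag{4.3}$$

Both integrands in (4.3) are bounded.

By tightness we may pass to a subsequence along which $R$ and the weighted point process converge jointly in distribution. Let $\Xi$ be the limit of $\sum_i\delta_{x_i}$, which might have multiple points. The limiting $R$ is a meromorphic Herglotz function whose poles are the points of $\Xi$. They carry independent positive weights of mean one, counted with multiplicity. The limiting $B$ is analytic across the real axis, where it equals $e^{i\psi(\lambda)}$ with $\psi$ real and continuous. The support of $\Xi$ is the set $\{B=1\}$.

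In terms of $B$, the limit of (4.3) reads

$$\alpha\Big(\frac\partial{\partial z_b}-2\pi ik_b\Big)\langle H\rangle=\sum_{a\ne b}\frac{k_ak_b}{z_a-z_b}\Big\langle\Big(\frac{B_a}{B_b}+\frac{B_b}{B_a}-2\Big)H\Big\rangle.\tag{4.4}$$

Let the $z_a$ tend to distinct real points $\lambda_a$. By dominated convergence (4.4) persists in the sense of distributions. It then holds classically, since its right side is continuous. On the real axis $H=e^{i\sum k_a\psi_a}$ with $\psi_a=\psi(\lambda_a)$, and the $k_a$ are now arbitrary integers.

Two combinations of these equations determine the law. First we sum (4.4) over $b$. The right side cancels by antisymmetry, so a common shift of the $\lambda_a$ by $t$ multiplies $\langle H\rangle$ by $e^{2\pi it\sum k_a}$. In other words,

$$B(\cdot+t)\ \text{ has the same law as }\ e^{2\pi it}B(\cdot).\tag{4.5}$$

Second, we evaluate (4.4) at the points $t\lambda_a$ with $t>0$, multiply by $\lambda_b$ and sum over $b$. Since $\frac{\lambda_b}{\lambda_a-\lambda_b}+\frac{\lambda_a}{\lambda_b-\lambda_a}=-1$, we get

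$$\frac{d}{dt}\langle H\rangle=\Big\langle\Big[2\pi i\sum_ak_a\lambda_a-\frac1{\alpha t}\sum_{a,b}k_ak_b\big(\cos(\psi_a-\psi_b)-1\big)\Big]H\Big\rangle .$$

Take $\lambda_0=0$ and $\sum_ak_a=0$, and put $\Psi(\lambda)=\psi(\lambda)-\psi(0)$. The double sum equals $\big|\sum_{a\ge1}k_a(e^{i\Psi(t\lambda_a)}-1)\big|^2$. Thus the law of $(\Psi(t\lambda_a))_{a\ge1}$ modulo $2\pi$ solves the forward equation of the diffusion

$$d\Psi_t(\lambda)=2\pi\lambda\,dt+\frac2{\sqrt{\beta t}}\,{\rm Im}\big[(e^{i\Psi_t(\lambda)}-1)(dW^1_t+i\,dW^2_t)\big],\tag{4.6}$$

where $W^1$ and $W^2$ are independent Brownian motions.

We quote two known results.

* Eq. (4.6) has a unique solution with $\lambda\Psi_t(\lambda)\ge0$ and mean $2\pi\lambda t$. The function $\Psi_1(\lambda)$ is continuous in $\lambda$. If $\varphi$ is an independent uniform angle, the set $\{\lambda:\Psi_1(\lambda)\in\varphi+2\pi\mathbb Z\}$ is the Sine$_\beta$ process of density one. See [13] and [14, Section 8].

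* The tail $\sigma$-field of Sine$_\beta$ is trivial for every $\beta>0$ [15]. In particular the process is mixing, and so it is ergodic under integer translations.

Start (4.6) at a time $t_0>0$ from $(\Psi(t_0\lambda_a))_a$, independently of the Brownian motions. On $[t_0,1]$ the coefficients are smooth functions on the torus. The backward equation then has smooth solutions, so the solution of the forward equation is unique. At time one our process therefore has the law of $(\Psi(\lambda_a))_a$ modulo $2\pi$.

In each coordinate, its difference from the solution of [13] is a continuous local martingale. This difference does not change sign, by pathwise uniqueness. Its initial value tends to zero in probability as $t_0\to0$, and by the maximal inequality so does its final value. Hence $\Psi$ and $\Psi_1$ have the same finite-dimensional laws modulo $2\pi$. Both are continuous and vanish at the origin, so they have the same law.

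By (4.5), the set $\{B=1\}$ shifted by an independent uniform $t\in[0,1]$ is thus Sine$_\beta$. Also by (4.5), each of the shifted laws is invariant under integer translations. An ergodic law is not a non-trivial mixture of invariant laws. Therefore the support of $\Xi$ is itself Sine$_\beta$.

To exclude multiple points, note that ${\rm Im}\,R=\pi(1-|B|^2)/|1-B|^2$. Averaging (4.5) over $t$ gives $\int_0^1\langle{\rm Im}\,R(t+i)\rangle dt\le\pi$. On the other hand, the weights have mean one and the support of $\Xi$ has density one, so

$$\langle{\rm Im}\,R(t+i)\rangle\ge\Big\langle\int\frac{\Xi(d\lambda)}{1+(\lambda-t)^2}\Big\rangle\ge\pi .$$

The last inequality is strict if multiple points occur with positive probability. Thus $\Xi$ is Sine$_\beta$, and the sine law is proved.

The conditional law given the first $K$ traces is again an ensemble of degree $K$. Every subsequence has a further subsequence along which the conditional mean of $\min(1,\varepsilon_n)$ tends to zero almost surely. Applying what we have just proved to these conditional laws gives the conditional statement.

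Finally, the number of eigenvalues in a fixed interval is at most $C\Lambda$, and it never exceeds $n$. Under the additional hypothesis of Theorem 1, eqs. (3.2) and (3.7) bound all its moments. The correlation functions then converge by uniform integrability. This completes the proof of Theorem 1.

## 5 The sine law for the RTEs

We turn to Theorem 2. Let $m_n(z)=\frac1n\sum_i(x_i-z)^{-1}$, and let $m$ be the corresponding transform of the limiting measure. Since $\rho$ is continuous at $E$,

$$m(E+rz)-{\rm Re}\,m(E+ir)\to i\pi\rho(E)\qquad(r\to0)$$

locally uniformly in the upper half-plane. Choose $\ell=n\rho(E)r_n$ and $h={\rm Re}\,m(E+ir_n)/\rho(E)$. Then

$$s(\ell z)=\frac{m_n(E+r_nz)-{\rm Re}\,m(E+ir_n)}{\rho(E)} .$$

For bounded $K$, eq. (1.3) involves only a compact set of $z$. Hence $\varepsilon_n\to0$ in probability if $r_n\to0$ slowly enough. This proves (i).

For (ii) we need the limiting density with a bound on the exceptional probability. The density was found by a saddle point computation in [2]. We give a proof along the lines of [17].

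Put $\Sigma(\nu)=\iint\log|t-t'|\,\nu(dt)\nu(dt')$. The set $\mathcal C$ of probability measures with $\int Vd\nu\le A^2$ is convex and weakly compact. On it $\Sigma$ is upper semicontinuous, and strictly concave where finite. So there is a unique maximizer $\mu$.

Since $A^2>\min V$, there is a Lagrange multiplier $g\ge0$ such that $\mu$ maximizes $\Sigma(\nu)-g\int Vd\nu$ without constraint. We have $g>0$, because $\Sigma$ is unbounded above. Thus $\mu$ is the equilibrium measure of a canonical ensemble with potential proportional to $V$. It has compact support and a continuous density $\rho$ [18].

Fix a weak neighbourhood of $\mu$. If empirical measures in $\mathcal C$ converge to $\nu$, then truncating the logarithm gives $\limsup n^{-2}\log\Delta^2\le\Sigma(\nu)$. Hence there is $c>0$ such that, for large $n$,

$$\Delta(x)^\beta\le e^{\alpha n^2(\Sigma(\mu)-c)}\tag{5.1}$$

for all allowed configurations whose empirical measure lies outside the neighbourhood.

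The flat volume $\int\phi(A^2-\frac1n\sum_i V(x_i))\,dx$ is at most $e^{Cn}$. For $\phi=\theta$ this follows by inserting the weight $e^{-\sum_i V(x_i)}$. For $\phi=\delta$ the volume is at most $ne^{nA^2}v^{*n}(nA^2)$, where $v$ is the density of the image of $e^{-V}dx$ under $V$. This density lies in $L^1\cap L^p$ for some $p>1$, so a fixed convolution power of it is bounded and continuous.

For a lower bound on $\mathcal Z_\phi$, mix $\mu$ with a small multiple of the uniform law on an interval where $V<A^2$. This gives a measure $\nu$ with bounded density and compact support, such that $\int Vd\nu<A^2$ and $\Sigma(\nu)>\Sigma(\mu)-c/2$.

Place $n-1$ eigenvalues within $n^{-2}$ of the quantiles of $\nu$. They are separated by a multiple of $1/n$, so $n^{-2}\log\Delta^2\to\Sigma(\nu)$ for them. They leave an amount of order $n$ in the constraint. The last eigenvalue absorbs it at a position of order $n^{1/\deg V}$, and its integral contributes at least $n^{-C}$. Therefore $\mathcal Z_\phi\ge e^{\alpha n^2(\Sigma(\nu)-o(1))}$.

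Comparing with (5.1), the empirical measure leaves the neighbourhood with probability at most $e^{-c'n^2}$. If $r_n\to0$ slowly enough, we get $\ell\ge\sqrt n$ and $\mathbb P(\varepsilon_n>\delta)=O(n^{-p})$ for all $\delta$ and $p$. Theorem 1 now gives (ii).

## 6 The threshold for the number of restricted traces

It remains to prove Theorem 3. For part (i) we verify (1.3) with $\ell=\sqrt{n/K}$, which may diverge arbitrarily slowly. The window then contains $o(n)$ level spacings, so the semicircle transform $m(z)$ tends to $m(E)$ uniformly on it. We take $h={\rm Re}\,m(E)/\rho(E)$.

In the tridiagonal model of Dumitriu and Edelman [19], the first diagonal entry of the resolvent satisfies

$$g(z)=\frac1{\sigma n}\sum_i\frac{\eta_i}{x_i-z},\qquad-\frac1{g(z)}=z-a+\frac1n\sum_{j=1}^{n-1}\frac{\eta_j'}{y_j-z}.$$

Here $\sigma=\frac1n\sum_i\eta_i$, the variable $a$ is centred Gaussian with variance $1/(\alpha n)$, and the $y_j$ are the eigenvalues of a minor, which interlace the $x_i$. The $\eta_i$ are independent Gamma weights as in Section 2, independent of $x$. The $\eta'_j$ have the same law and are independent of $y$.

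Let $N_x=\frac1n\sum_i(\eta_i-1)/(x_i-z)$, and define $N_y$ in the same way. By interlacing,

$$\sigma g+\frac1g+z-a=N_x-N_y+O\Big(\frac1{n\,{\rm Im}\,z}\Big).$$

With probability tending to one, $|\sigma-1|+|a|\le n^{-1/4}$. On this event and for $z$ near $E$, one root of $\sigma g^2+(z-a)g+1$ is $m(z)+O(n^{-1/4})$. The other root stays in a compact subset of the lower half-plane. Since ${\rm Im}\,g>0$ for ${\rm Im}\,z>0$, it follows that

$$|m_n(z)-m(z)|\le C\Big(|N_x|+|N_y|+\frac1{n\,{\rm Im}\,z}+n^{-1/4}\Big).\tag{6.1}$$

For ${\rm Im}\,z\ge1/n$, both $N_x$ and $N_y$ are $O_*\big(\sqrt{(1+{\rm Im}\,m_n)/(n\,{\rm Im}\,z)}\big)$. On the same event, (6.1) therefore gives

$$|m_n(z)|\le C+O_*\big(1/(n\,{\rm Im}\,z)\big).\tag{6.2}$$

We apply this at the points corresponding to the $z_I$. The probability that $|m_n|$ exceeds $C+1$ at one of them is at most $C\sum_k(k\ell)^{-2}+o(1)$. So, with probability tending to one, the hypothesis of Lemma 1 holds for both $x$ and $y$. The lemma and (6.1) give $\varepsilon_n\to0$ in probability, and Theorem 1 proves (i).

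For part (ii) we construct a function of the traces which records the position of the microscopic configuration. The mechanism is related to the breaking of translation symmetry by bounded charge fluctuations in [20]. Put $J=\lfloor\epsilon n/3\rfloor$ and, with the polynomials (3.1), define

$$F_n(x)=\int_{-3}^x\chi_J\Big(\frac{J(t-E)}5\Big)^2dt\ \Big/\int_{-3}^3\chi_J\Big(\frac{J(t-E)}5\Big)^2dt,\qquad U_n=e^{2\pi i\sum_jF_n(x_j)}.$$

The degree of $F_n$ is at most $K_n$ for large $n$. Hence $U_n$ is a function of the first $K_n$ traces.

In the variable $\lambda=\rho_n(x-E)$ and along a subsequence, $F_n$ converges locally uniformly to a non-constant entire function $F$. It is non-decreasing on the real axis, and hence strictly increasing. For $|x|\le3$ we have

$$|F_n-1_{\lambda>0}|\le Ce^{-c|\lambda|^{2/3}}.$$

All eigenvalues lie in $[-3,3]$ with probability tending to one, and $\sum_j(1+\lambda_j^2)^{-1}$ is tight by (6.2). Consequently $U_n$ converges, jointly with the point process, to

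$$U(\Xi)=\prod_{\lambda\in\Xi}e^{2\pi iF(\lambda)}.$$

Let $\mathbb Q$ be a limit in distribution of $\mathbb Q_n$. Its average is Sine$_\beta$, by part (i) with $K=2$. Two samples drawn independently given the traces have the same $U_n$. In the limit, two independent samples from $\mathbb Q$ have the same $U$. So $U$ is $\mathbb Q$-almost surely constant.

On the other hand, for the translated configuration,

$$\frac{U(\Xi+t)}{U(\Xi)}=\exp\Big(2\pi i\sum_{\lambda\in\Xi}\big[F(\lambda+t)-F(\lambda)\big]\Big).$$

The sum is positive for $t>0$ and tends to zero with $t$. The ratio thus differs from one for all small $t>0$. If $\mathbb Q$ were translation invariant, the ratio would almost surely equal one for all rational $t$. This contradiction proves (ii).

Note that this breakdown is invisible to self-averaging quantities such as the histogram of level spacings. Conditioning on typical traces leaves their limits unchanged, whatever the value of $K$.

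## 7 Conclusions

The generalized fixed and bounded trace ensembles obey the sine law at every energy of positive density, for all confining polynomial potentials and all $\beta>0$. The non-universal term found in [3] therefore leaves no trace on the scale of the level spacing. The same holds for an arbitrary weight on a bounded number of traces, at every point where a deterministic limiting density exists and is continuous and positive.

For a growing number of traces we have reduced universality at fixed energy to the local law (1.3). We have verified that law for typical traces of the Gaussian ensemble in the whole range $K=o(n)$, and we have shown that translation invariance is lost when $K$ is of order $n$.

Two questions remain. One is to decide which atypical values of a growing number of traces satisfy (1.3). The other is to identify the microscopic limits at a finite density of constraints.
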